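# A Short Proof of the Finite Approximation Theorem for Bayes-Adaptive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-Adaptive POMDP describes an agent that learns a partially observable environment while acting in it. Its state space is infinite, because the state includes Dirichlet counts. The main theoretical result of Ross, Pineau, Chaib-draa and Kreitmann (2011) is that these counts can be capped at an explicit level with little loss of value. We give a short, self-contained proof of this result, with the original caps, projections and error bounds. The idea is to describe a count vector by its mean and its step size. A suitably weighted distance in these coordinates satisfies a Bellman inequality, so a single induction controls both the effect of changing the counts and the error of the finite model. The same induction improves the error bound for the nearest-point projection from $\epsilon/(1-\gamma)$ to $\min\{2\epsilon,\ \epsilon/(1-\gamma)\}$.

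**Keywords:** Bayesian reinforcement learning, partially observable Markov decision processes, finite approximation, bisimulation metrics

## 1. Introduction

An agent seldom has an exact model of its environment, and often cannot observe the state of that environment directly. It must then weigh immediate reward against two kinds of information, one about the state and one about the dynamics. Model-based Bayesian reinforcement learning turns this trade-off into a planning problem by including the posterior over models in the state (Duff, 2002).

Ross et al. (2008, 2011) developed this approach for partially observable Markov decision processes (POMDPs). In their Bayes-Adaptive POMDP (BAPOMDP), the hidden state contains tables of Dirichlet counts, which grow without bound. Their central result, Theorems 3–6 of the 2011 paper, reduces this model to a finite POMDP with a guarantee on the value lost.

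The original proof uses nine lemmas and two corollaries. It unrolls a recurrence over all future count increments, estimates the effect of an arbitrary increment, and sums the resulting series by splitting the discount factor and maximizing $x\gamma^{x/2}$. A second recurrence then handles the finite model.

The contribution of this paper is a proof that looks only one step ahead. It consists of two short lemmas and one induction, and it uses no outside result. Two count vectors can differ in what they predict now and in how fast they learn. We measure both differences, and weight the second by the total discounted harm that one update can cause. The resulting bound reproduces itself under a Bellman backup, so future increments never have to be tracked.

Section 2 recalls the model and its finite version. Section 3 introduces the metric and the comparison theorem, and Section 4 derives the approximation guarantees. Section 5 reviews earlier work, and Section 6 concludes. All proofs are in Appendix A.

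## 2. Background and Notation

The definitions in this section are those of Ross et al. (2011), written one row of counts at a time.

### 2.1 Bayes-Adaptive POMDPs

Fix finite sets $S$, $A$ and $Z$ of states, actions and observations, a reward function $R:S\times A\to\mathbb R$ that is not identically zero, and a discount factor $\gamma\in(0,1)$.

**Rows:** A *row* is a nonzero vector $x$ of nonnegative integers. Its *total*, *mean* and *step size* are
$$|x|=\sum_i x_i,\qquad p_x=\frac{x}{|x|},\qquad w_x=\frac1{|x|+1}.$$
We write $\mathbf 1_i$ for the $i$th unit vector.

**Hyperstates:** A *hyperstate* $\sigma=(s,\phi,\psi)$ consists of a physical state $s\in S$ and, for each $u\in S$ and $a\in A$, a transition row $\phi^a_u\in\mathbb N^{S}$ and an observation row $\psi^a_u\in\mathbb N^{Z}$. The set of hyperstates is $S'$.

**Dynamics:** Action $a$ in $\sigma$ earns $R(s,a)$ and produces the outcome $(s',z)$ with probability
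$$\mu_\sigma(s',z)=p_{\phi^a_s}(s')\,p_{\psi^a_{s'}}(z).$$
The agent sees only $z$. The next hyperstate $\sigma^+$ has physical state $s'$, and its counts are obtained by adding $\mathbf 1_{s'}$ to $\phi^a_s$ and $\mathbf 1_z$ to $\psi^a_{s'}$. We call $\sigma^+$ a *successor* of $\sigma$ for every $(a,s',z)$, including outcomes of probability zero.

**Plans:** A $t$-step *plan* $\pi$ consists of an action $a$ and a $(t-1)$-step plan $\pi_z$ for each observation $z$. The empty plan has value zero, and otherwise
$$\alpha_\pi(\sigma)=R(s,a)+\gamma\sum_{s',z}\mu_\sigma(s',z)\,\alpha_{\pi_z}(\sigma^+).$$
These functions are the $\alpha$-vectors of the BAPOMDP. For a belief $b$, that is, a distribution on $S'$, let $V_\pi(b)=\sum_\sigma b(\sigma)\alpha_\pi(\sigma)$. The optimal value $V_t^*(b)$ is the maximum of $V_\pi(b)$ over the finitely many $t$-step plans.

### 2.2 Projected Models

A *projection* is a map $Q:S'\to S'$ that keeps the physical state. Applying $Q$ after every update gives a POMDP on the image of $Q$, with plan values
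$$\alpha^Q_\pi(\sigma)=R(s,a)+\gamma\sum_{s',z}\mu_\sigma(s',z)\,\alpha^Q_{\pi_z}(Q\sigma^+).$$
The identity map gives back the BAPOMDP. For every $Q$ we have $|\alpha^Q_\pi|\le\|R\|_\infty/(1-\gamma)$.

Given $\epsilon>0$, define
$$C=\frac{\gamma\|R\|_\infty}{(1-\gamma)^2},\qquad \kappa=\frac{4}{e\ln(1/\gamma)},\qquad \epsilon'=\frac{\epsilon}{8C},\qquad N_k=\max\Big(k+\frac{k}{\epsilon'},\ \frac{\kappa}{\epsilon'}-1\Big).$$
The numbers $N_{|S|}$ and $N_{|Z|}$ are exactly the caps $N_S^\epsilon$ and $N_Z^\epsilon$ of Ross et al., whose $\epsilon''$ equals $\epsilon'/\kappa$. Let $\tilde S_\epsilon$ be the finite set of hyperstates in which every row of length $k$ has total at most $N_k$.

For $\sigma=(s,\phi,\psi)$ and $\tau=(s,\phi',\psi')$, their measure of distance is
$$d(\sigma,\tau)=2C\max_{u,u'\in S,\,a\in A}\Big[\delta(\phi^a_u,\phi'^a_u)+\delta(\psi^a_{u'},\psi'^a_{u'})\Big],$$
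where
$$\delta(x,y)=\|p_x-p_y\|_1+\kappa\,w_xw_y\|x-y\|_1 .$$
When the physical states differ, $d$ equals $8C(1+\kappa)+2\|R\|_\infty/(1-\gamma)$. The *nearest-point map* $\mathcal P_\epsilon$ sends $\sigma$ to a minimizer of $d(\sigma,\cdot)$ over $\tilde S_\epsilon$, with ties broken arbitrarily.

## 3. A Metric on Dirichlet Counts

Observing outcome $i$ moves the mean of a row towards $\mathbf 1_i$ by the step size:
$$p_{x+\mathbf 1_i}=(1-w_x)\,p_x+w_x\mathbf 1_i. \tag{1}$$
If two rows receive the same observation, the distance between their means grows by at most $2|w_x-w_y|$. This extra discrepancy may be felt at every later step, with total discount $\gamma/(1-\gamma)$. That suggests how to weight step sizes against means.

**Definition 1** *Let $c=2\gamma/(1-\gamma)$. For rows of equal length, let*
$$\rho(x,y)=\|p_x-p_y\|_1+c\,|w_x-w_y|.$$
*For $\sigma=(s,\phi,\psi)$ and $\tau=(s,\phi',\psi')$, let*
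$$M(\sigma,\tau)=C\max_{u,u'\in S,\,a\in A}\Big[\rho(\phi^a_u,\phi'^a_u)+\rho(\psi^a_{u'},\psi'^a_{u'})\Big].$$

Since $\rho$ is the $L_1$ distance between the vectors $(p_x,cw_x)$ and $(p_y,cw_y)$, both $\rho$ and $M$ satisfy the triangle inequality. This lets us treat a change of initial counts and repeated projection in one statement.

**Theorem 1** *Let $Q$ be a projection with image $F$, and suppose that $M(\xi,Q\xi)\le\eta$ for every successor $\xi$ of an element of $F$. Then for every plan $\pi$, and all $\sigma\in S'$ and $\tau\in F$ with the same physical state,*
$$|\alpha_\pi(\sigma)-\alpha^Q_\pi(\tau)|\le M(\sigma,\tau)+\frac{\gamma\eta}{1-\gamma}.$$

**Proof** See Appendix A. ■

The case where $Q$ is the identity gives Theorem 3 of Ross et al. (2011), which bounds the left side below by $d(\sigma,\tau)$.

**Theorem 2** *For every plan $\pi$ and all $\sigma,\tau$ with the same physical state,*
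$$|\alpha_\pi(\sigma)-\alpha_\pi(\tau)|\le M(\sigma,\tau)\le\tfrac34\,d(\sigma,\tau).$$

**Proof** See Appendix A. ■

## 4. Guarantees for the Finite POMDP

To apply Theorem 1 to a finite model, we only need to know how far its projection moves a hyperstate. This is a question about rounding a single row.

### 4.1 The Finite Approximation Theorem

Parts (a), (b) and (c) below are Theorems 4, 5 and 6 of Ross et al. (2011). As in their proof, the optimum in (c) is taken at horizon $t$.

**Theorem 3** *For every $\epsilon>0$, the map $Q=\mathcal P_\epsilon$ is a projection into $\tilde S_\epsilon$ with the following properties.*

*(a) For all $\pi$ and $\sigma$, $\ |\alpha_\pi(\sigma)-\alpha_\pi(Q\sigma)|<\epsilon$.*

*(b) For all $\pi$ and $\sigma$, $\ |\alpha_\pi(\sigma)-\alpha^Q_\pi(Q\sigma)|<\epsilon/(1-\gamma)$.*

*(c) For any belief $b$ and horizon $t$, let $\tilde\pi$ be a $t$-step plan that is optimal in the finite POMDP, meaning that it maximizes $\sum_\sigma b(\sigma)\alpha^Q_\pi(Q\sigma)$. Then $V_{\tilde\pi}(b)\ge V^*_t(b)-2\epsilon/(1-\gamma)$.*

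**Proof** See Appendix A. ■

### 4.2 Two Further Consequences

Ross et al. also state their guarantees for a map $\tilde{\mathcal P}_\epsilon$ that is easier to compute. It replaces each row $x$ of length $k$ with $|x|>N_k$ by $\lfloor N_kp_x\rfloor$, taken coordinatewise, and keeps the other rows.

**Theorem 4** *Theorem 3 also holds for $Q=\tilde{\mathcal P}_\epsilon$.*

**Proof** See Appendix A. ■

Our argument also repairs one step of the original. The proof of Theorem 4 in Ross et al. (2011) asserts that replacing $x$ by $\lfloor Np_x\rfloor$ moves the mean by at most $k/(N-k)$ in $L_1$. For $N=100$ and $x=(99,1,1)$, the new row is $(98,0,0)$, and the mean moves by $4/101>3/97$. Theorems 3 and 4 above show that the published statements hold nonetheless.

Finally, the bound in Theorem 3(b) charges every projection as much as the first. After the first projection, however, the process is never more than one update away from $\tilde S_\epsilon$. Using this in Theorem 1 removes the factor $1/(1-\gamma)$.

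**Theorem 5** *For $Q=\mathcal P_\epsilon$, parts (b) and (c) of Theorem 3 also hold with $2\epsilon$ in place of $\epsilon/(1-\gamma)$.*

**Proof** See Appendix A. ■

To guarantee a policy loss of at most $\ell$, one may therefore take $\epsilon=\ell/4$ instead of $\ell(1-\gamma)/2$. Since the caps grow like $1/\epsilon$, this lowers them by a factor of order $1/(1-\gamma)$.

## 5. Related Work

The closest work is that of Ross et al. (2011), with its earlier versions (Ross et al., 2007, 2008). The finite model and the statements reproved here are theirs. We keep their idea of rescaling and rounding large rows, and their passage from plan values to policy loss. Our Lemma 1 is a one-step counterpart of their Lemma 4, and inequality (4) below is a form of their Lemma 3. Both are proved here from scratch. What is new is the metric $M$ and the induction it makes possible. Later work on BAPOMDP planning, such as Katt et al. (2017), refers to the finite model, but we know of no other proof of its guarantees.

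The general tools are standard. Splitting a value difference into a change of dynamics and a change of continuation value is the usual proof of the simulation lemma of Kearns and Singh (2002). The principle that a metric satisfying a Bellman-type inequality bounds value differences underlies bisimulation metrics (Ferns et al., 2004) and Lipschitz analyses of discretization (Hinderer, 2005). Our proof supplies an explicit metric of this kind for Dirichlet counts.

In fully observable Bayesian reinforcement learning, Dimitrakakis (2009) uses the fact that a Dirichlet mean moves by $O(w_x)$ per observation to bound errors in tree search. Kolter and Ng (2009) analyze an algorithm that stops updating the counts once they are large.

Other results compare distributions over models in total variation. These include the Lipschitz bounds of Lee et al. (2018), the prior sensitivity bounds of Simchowitz et al. (2021), and the epistemic state abstractions of Arumugam and Singh (2022). That distance is too strong for capping counts. As $n\to\infty$, the total variation distance between $\mathrm{Dirichlet}(n,n)$ and any fixed Dirichlet distribution tends to one.

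## 6. Conclusion

The finite approximation theorem for BAPOMDPs follows from three facts:

1. a common update increases $\rho$ by at most twice the difference in step sizes;
2. the weight $c=2\gamma/(1-\gamma)$ lets one Bellman backup absorb this increase;
3. every row is close to a row within the cap.

These give all the original guarantees, and a better dependence on the discount factor for the nearest-point projection.

Two limitations remain. We have proved the improved bound only for $\mathcal P_\epsilon$, not for $\tilde{\mathcal P}_\epsilon$. Also, the size of the finite model is still exponential in the number of count parameters, so the smaller caps do not by themselves make offline planning practical.

## Appendix A. Theorems and Proofs

Lemmas 1 and 2 and the proofs of Theorems 1–3 form the complete proof of Theorems 3–6 of Ross et al. (2011). The last two proofs cover Section 4.2.

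**Lemma 1** *For all rows $x,y$ of equal length and every index $i$,*
$$\rho(x+\mathbf 1_i,\,y+\mathbf 1_i)\le\rho(x,y)+2|w_x-w_y|.$$

**Proof** By (1),
$$p_{x+\mathbf 1_i}-p_{y+\mathbf 1_i}=(1-w_x)(p_x-p_y)+(w_x-w_y)(\mathbf 1_i-p_y),$$
which has $L_1$ norm at most $\|p_x-p_y\|_1+2|w_x-w_y|$. The difference of step sizes,
$$|w_x-w_y|=w_xw_y\,\big|\,|x|-|y|\,\big|, \tag{2}$$
does not increase when both totals grow by one. ■

**Proof of Theorem 1** We use induction on the length of the plan. The claim is trivial for the empty plan.

Let $\pi$ begin with action $a$, let $\sigma=(s,\phi,\psi)$ and $\tau=(s,\phi',\psi')$, and write $M=M(\sigma,\tau)$. An outcome $(s',z)$ updates the rows $x=\phi^a_s$ and $y=\psi^a_{s'}$ of $\sigma$, and the corresponding rows $x'$ and $y'$ of $\tau$. Define two functions of the outcome:
$$D=\|p_x-p_{x'}\|_1+\|p_y-p_{y'}\|_1,\qquad W=|w_x-w_{x'}|+|w_y-w_{y'}|.$$
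By Definition 1, $C(D+cW)\le M$ for every outcome.

Lemma 1 gives $M(\sigma^+,\tau^+)\le M+2CW$, so $M(\sigma^+,Q\tau^+)\le M+2CW+\eta$ by the triangle inequality. The induction hypothesis then yields
$$|\alpha_{\pi_z}(\sigma^+)-\alpha^Q_{\pi_z}(Q\tau^+)|\le M+2CW+\frac{\eta}{1-\gamma}. \tag{3}$$

Let $\mathbb E$ denote expectation over outcomes drawn from $\mu_\sigma$. We have
$$(\mu_\sigma-\mu_\tau)(s',z)=\big(p_x(s')-p_{x'}(s')\big)\,p_{y'}(z)+p_x(s')\,\big(p_y(z)-p_{y'}(z)\big).$$
Taking absolute values and summing over $z$ and then $s'$ gives
$$\|\mu_\sigma-\mu_\tau\|_1\le\mathbb E[D]. \tag{4}$$

Now subtract the two value recursions, whose immediate rewards cancel. By (3), (4) and $2\gamma=(1-\gamma)c$,
$$
\begin{aligned}
|\alpha_\pi(\sigma)-\alpha^Q_\pi(\tau)|
&\le\gamma\,\mathbb E\big|\alpha_{\pi_z}(\sigma^+)-\alpha^Q_{\pi_z}(Q\tau^+)\big|+\frac{\gamma\|R\|_\infty}{1-\gamma}\,\|\mu_\sigma-\mu_\tau\|_1\\
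&\le\gamma M+2\gamma C\,\mathbb E[W]+\frac{\gamma\eta}{1-\gamma}+(1-\gamma)C\,\mathbb E[D]\\
&=\gamma M+(1-\gamma)\,\mathbb E\big[C(D+cW)\big]+\frac{\gamma\eta}{1-\gamma}\\
&\le M+\frac{\gamma\eta}{1-\gamma}.\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 2** The first inequality is Theorem 1 with $Q$ the identity and $\eta=0$. For the second, $\ln(1/\gamma)\le(1-\gamma)/\gamma$ gives
$$c\le\frac{2}{\ln(1/\gamma)}=\frac e2\,\kappa<\frac32\,\kappa. \tag{5}$$
By (2), $|w_x-w_y|\le w_xw_y\|x-y\|_1$. Hence $\rho\le\frac32\delta$, and so $M\le\frac34d$. ■

**Lemma 2** *The map $\mathcal P_\epsilon$ keeps the physical state, and $M(\sigma,\mathcal P_\epsilon\sigma)<\epsilon$ for every $\sigma$.*

**Proof** For rows of length $k$, put $m=\lfloor N_k\rfloor\ge1$. Since $m>N_k-1$, the definition of $N_k$ gives
$$\frac km<\epsilon',\qquad \frac{\kappa}{m+2}<\epsilon',\qquad\text{and hence}\qquad\frac{\kappa}{m+1}<\frac32\,\epsilon'. \tag{6}$$

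Let $x$ be a row of $\sigma$ with $|x|>m$. Round each coordinate of $mp_x$ up or down so that the resulting row $y$ has total $m$. This is possible because the floors sum to at most $m$ and the ceilings to at least $m$. Since $x$ is integral and $mp_x\le x$, we have $0\le y\le x$ coordinatewise, so $w_x\|x-y\|_1\le1$. Therefore
$$\delta(x,y)\le\|p_x-p_y\|_1+\kappa w_y\le\frac km+\frac{\kappa}{m+1}<\frac52\,\epsilon'. \tag{7}$$
Replacing every such row gives $\tau\in\tilde S_\epsilon$ with the same physical state as $\sigma$ and $d(\sigma,\tau)<10C\epsilon'=\frac54\epsilon$.

The first inequality in (7) also gives $d(\sigma,\tau)\le4C(2+\kappa)$, which is less than the distance between hyperstates with different physical states. So $\mathcal P_\epsilon$ keeps the physical state, and by Theorem 2,
$$M(\sigma,\mathcal P_\epsilon\sigma)\le\tfrac34\,d(\sigma,\mathcal P_\epsilon\sigma)\le\tfrac34\,d(\sigma,\tau)<\tfrac{15}{16}\,\epsilon.\qquad\blacksquare$$

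**Proof of Theorem 3** By Lemma 2, $Q$ is a projection into $\tilde S_\epsilon$ with $M(\sigma,Q\sigma)<\epsilon$ for all $\sigma$. We use nothing else about $Q$.

Part (a) follows from Theorem 2. Part (b) is Theorem 1 with $\tau=Q\sigma$ and $\eta=\epsilon$.

For (c), let $\tilde V_\pi=\sum_\sigma b(\sigma)\alpha^Q_\pi(Q\sigma)$, and let $\pi^*$ attain $V^*_t(b)$. Applying (b) twice,
$$V_{\tilde\pi}(b)\ge\tilde V_{\tilde\pi}-\frac{\epsilon}{1-\gamma}\ge\tilde V_{\pi^*}-\frac{\epsilon}{1-\gamma}\ge V^*_t(b)-\frac{2\epsilon}{1-\gamma}.\qquad\blacksquare$$

In the two remaining proofs we may assume $\epsilon'\le\frac14$ when bounding errors. Two values of one plan from one physical state share their first reward, so they differ by at most $2\gamma\|R\|_\infty/(1-\gamma)<2C$, with or without projection. If $\epsilon'>\frac14$, this is already less than $\epsilon$.

**Proof of Theorem 4** Let $x$ be a row of length $k$ with $|x|>N=N_k$. Put $y=\lfloor Np_x\rfloor$ and $r=Np_x-y$, so that $r\ge0$ and $\|r\|_1<k<N$. Then $|y|=N-\|r\|_1\in(0,N]$, so $\tilde{\mathcal P}_\epsilon$ is a projection into $\tilde S_\epsilon$.

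The identity $N(p_x-p_y)=r-\|r\|_1\,p_y$ gives $\|p_x-p_y\|_1<2k/N<2\epsilon'$. With $\epsilon'\le\frac14$ we have $N\ge5k$, and so
$$|y|+1>\tfrac45(N+1)\ge\frac{4\kappa}{5\epsilon'}.$$
By (5), $c|w_x-w_y|\le cw_y<\frac{15}{8}\epsilon'$. Thus $\rho(x,y)<4\epsilon'$, and $M(\sigma,\tilde{\mathcal P}_\epsilon\sigma)<8C\epsilon'=\epsilon$ for every $\sigma$. The proof of Theorem 3 now applies unchanged. ■

**Proof of Theorem 5** Let $\xi$ be a successor of an element of $\tilde S_\epsilon$. Any row of $\xi$ above its cap has the form $x=y+\mathbf 1_i$ with $|y|=m=\lfloor N_k\rfloor$. By (1), (6) and $\epsilon'\le\frac14$,
$$\delta(x,y)\le\frac{1}{m+1}\Big(2+\frac{\kappa}{m+2}\Big)\le\frac{3\epsilon'}{2\kappa}\cdot\frac94=\frac{27\epsilon'}{8\kappa}.$$
Undoing these increments gives a point of $\tilde S_\epsilon$ at $d$-distance at most $4C\cdot27\epsilon'/(8\kappa)=27\epsilon/(16\kappa)$ from $\xi$. The point $\mathcal P_\epsilon\xi$ is at least as close. By Theorem 2, we may therefore take $\eta=81\epsilon/(64\kappa)$ in Theorem 1.

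By (5), $\gamma/(1-\gamma)<\frac34\kappa$. Together with Lemma 2, this gives
$$|\alpha_\pi(\sigma)-\alpha^Q_\pi(Q\sigma)|\le M(\sigma,Q\sigma)+\tfrac{243}{256}\,\epsilon<2\epsilon .$$
Part (c) follows from this bound as before. ■
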